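# A Complete Characterization of Consistent Rank-Breaking for Random Utility Models with I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all consistent *rank-breaking-then-composite-marginal-likelihood (RBCML)* estimators for *random utility models (RUMs)* with i.i.d. noise. We assume only that the difference of two noise terms has a continuous positive density. Zhao and Xia (2018) solved this problem for the Plackett-Luce model and for symmetric log-concave noise with lighter-than-exponential tails. We remove the symmetry, log-concavity and tail conditions, and show that the Gumbel distribution and its mirror image are the only ones that admit a consistent non-uniform breaking. We also determine when such a breaking exists under exchangeable noise, where exactly one further model appears on three alternatives.

## 1 Introduction

Rank data are often explained by *random utility models* (Thurstone, 1927). Alternative $a_i$ has an unknown quality $\theta_i$, an agent perceives the utility $u_i=\theta_i+\varepsilon_i$, and she reports the alternatives from highest to lowest utility. Independent Gumbel noise gives the *Plackett-Luce* model. For most other noise distributions, the probability of a full ranking is a multiple integral.

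*Rank-breaking* avoids this integral by replacing each ranking with pairwise comparisons. In the RBCML framework of Zhao and Xia (2018), a breaking $\mathcal G$ weights a comparison by the positions of the two alternatives, and a vector $\mathcal W$ weights it by their identities. A sparse breaking saves computation, but selecting comparisons by position can bias the estimate. The basic question is which pairs $(\mathcal G,\mathcal W)$ are consistent.

Zhao and Xia answered this question for the Plackett-Luce model (their Theorem 8). They also answered it for i.i.d. noise whose density $\pi$ is symmetric, is log-concave, and satisfies $(\ln\pi)'(x)\to\infty$ as $x\to-\infty$ (their Theorem 9). The latter conditions exclude logistic, Laplace and Student noise, as well as every skewed or multimodal density.

**Our Contributions.** We answer the question with no condition on the shape of $\pi$. Our main result (Theorem 5) says the following for three or more alternatives.

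*RBCML$(\mathcal G,\mathcal W)$ is consistent exactly when $\mathcal W$ is connected and symmetric, $\mathcal G$ is nonzero, and one of three cases holds: $\mathcal G$ is uniform; the noise is Gumbel and $\mathcal G$ depends only on the upper position; or the noise is flipped Gumbel and $\mathcal G$ depends only on the lower position.*

Thus, outside the two Gumbel families, a consistent breaking cannot omit a single pair of positions. We prove two further results.

- **Dependent noise (Theorem 3).** For exchangeable noise, a consistent non-uniform breaking exists if and only if triples of alternatives follow one of three models. Two are the Gumbel models. The third is exponential noise multiplied by one common random sign.
- **Different shapes (Theorem 4).** For independent symmetric noise terms with possibly different shapes and uniform $\mathcal W$, only the uniform breaking is consistent. This removes the log-concavity and tail conditions from Theorem 7 of Zhao and Xia.

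**Related Work and Discussions.** Azari Soufiani et al. (2013; 2014) characterized consistent breakings for generalized method-of-moments estimators, under the Plackett-Luce model, its mirror image, and a class of symmetric RUMs. Khetan and Oh (2016) proved the consistency of weighted position-$k$ breakings for Plackett-Luce. Later work extends RBCML to features and incomplete preferences (Zhao et al., 2022), and analyzes the full breaking for Plackett-Luce with a growing number of alternatives (Han and Xu, 2025). To our knowledge, the characterizations of Zhao and Xia (2018) were the most general ones available. Table 1 compares them with ours.

| Noise | $\mathcal W$ | Zhao and Xia (2018) | This paper |
|---|---|---|---|
| i.i.d. | any | Gumbel, or symmetric, log-concave and light-tailed | any shape |
| independent, symmetric | uniform | one shape log-concave and light-tailed | any symmetric shapes |
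| exchangeable | any | not treated | all models with a consistent non-uniform breaking |

*Table 1: Characterizations of consistent RBCML. Our results assume Definition 1.*

Several reductions come from Azari Soufiani et al. (2014) and Zhao and Xia (2018). These are flipping the model, restricting to consecutive positions, reducing to a single edge, and averaging $\mathcal W$ over permutations. We reprove them under our hypotheses. We also use the Williams-Daly-Zachary identity, by which choice probabilities form a gradient (see McFadden, 1981). The final identification of the Gumbel distribution is the theorem of Yellott (1977).

The new step is the analysis of three alternatives (Theorem 2). Consistency ties the ranking probabilities to the pairwise probabilities. The gradient identity then forces a differential equation on the pairwise probabilities, and we find all of its admissible solutions.

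## 2 Preliminaries

There are $m$ alternatives $a_1,\ldots,a_m$. Position $1$ is the top of a ranking.

**Definition 1 (Regular RUMs).** An RUM with noise vector $\varepsilon$ and parameter $\vec\theta\in\mathbb R^m$ ranks the alternatives in decreasing order of $u_i=\theta_i+\varepsilon_i$. It is *regular* if each difference $\varepsilon_j-\varepsilon_i$, $i\ne j$, has a continuous and everywhere positive density.

**All RUMs in this paper are regular.** Independent noise terms with positive square-integrable densities, such as positive bounded densities, give a regular RUM. No moments are assumed. We write RUM$(\pi)$ when the $\varepsilon_i$ are i.i.d. with density $\pi$. The noise is *exchangeable* if its law is invariant under permutations of the coordinates.

Let $p_{ij}=\Pr(a_i\succ a_j\mid\vec\theta)$ and $q_{ij}=\partial p_{ij}/\partial\theta_i$. Then $q_{ij}=q_{ji}>0$.

A *breaking* is an array $\mathcal G=(g_{kl})_{1\le k<l\le m}$ of nonnegative weights on pairs of positions. It is *uniform* if it is constant. A *CML-weight vector* $\mathcal W=(w_{ij})_{i\neq j}$ consists of nonnegative weights on ordered pairs of alternatives. It is *symmetric* if $w_{ij}=w_{ji}$. It is *connected* if the pairs with $w_{ij}+w_{ji}>0$ form a connected graph. The all-ones vector is $\mathcal W_{\rm u}$.

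**Definition 2 (RBCML).** A ranking gives the ordered pair $(i,j)$ the weight $g_{kl}$ if $a_i$ and $a_j$ occupy positions $k$ and $l$ with $k<l$, and the weight $0$ otherwise. Let $\kappa_{ij}$ be the average of this weight over $n$ independent rankings. RBCML$(\mathcal G,\mathcal W)$ maximizes

$$\mathrm{CLL}(\vec\theta)=\sum_{i\ne j}\kappa_{ij}w_{ij}\ln p_{ij}(\vec\theta)$$

subject to $\theta_m=0$. It is *consistent* if, for every ground truth and every neighborhood of it, the set of maximizers is nonempty and lies in that neighborhood with probability tending to $1$.

We set $\rho_{ij}(\vec\theta)=E[\kappa_{ij}\mid\vec\theta]/p_{ij}(\vec\theta)$. This is the expected weight of the pair given $a_i\succ a_j$, so $|\rho_{ij}|\le\max|g_{kl}|$.

**Example 1 (Gumbel and flipped Gumbel noise).** Let the $\varepsilon_i$ be i.i.d. with CDF $\exp(-e^{-x})$. Rankings then follow the Plackett-Luce model: each position is filled by a remaining $a_i$ with probability proportional to $e^{\theta_i}$.

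Suppose $g_{kl}$ depends only on $k$. For each $k$, condition on the first $k-1$ alternatives. This shows that $e^{-\theta_i}E[\kappa_{ij}]=e^{-\theta_j}E[\kappa_{ji}]$, so $\rho_{ij}=\rho_{ji}$. For the *flipped* noise $-\varepsilon$, the same holds when $g_{kl}$ depends only on $l$. Location and scale do not affect these conclusions.

**Example 2 (Signed exponential noise).** Let $\varepsilon_i=Se_i$, where the $e_i$ are i.i.d. standard exponential and $S$ is one independent uniform sign. This noise is exchangeable. Its pairwise differences are Laplace, so it is regular.

**Definition 3 (Types).** A noise vector has *Gumbel*, *flipped Gumbel*, or *signed exponential type* if $(\varepsilon_1-\varepsilon_3,\varepsilon_2-\varepsilon_3)$ has, up to a positive scale factor, the same law as under the corresponding noise above.

## 3 Asymptotic Properties of RBCML

The following is a version of the first-order criterion of Zhao and Xia (2018) that does not need concavity.

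**Theorem 1.** *(a) If RBCML$(\mathcal G,\mathcal W)$ is consistent, then $\mathcal G\ne0$, $\mathcal W$ is connected, and*

$$\sum_{j\ne i}q_{ij}\,(w_{ij}\rho_{ij}-w_{ji}\rho_{ji})=0\qquad\text{for all }i\text{ and }\vec\theta.\tag{1}$$

*(b) If $\mathcal W$ is connected and symmetric, and $\rho_{ij}=\rho_{ji}>0$ for all $i\neq j$ and all $\vec\theta$, then RBCML$(\mathcal G,\mathcal W)$ is consistent.*

**Proof:** Fix the ground truth $\vec\theta_0$ and let $\mathrm{ELL}=E[\mathrm{CLL}]$. By the law of large numbers, $\mathrm{CLL}\to\mathrm{ELL}$ uniformly on compact sets, almost surely.

(a) If $\mathcal G=0$ or $\mathcal W$ is disconnected, then CLL is invariant under translation along a line. Its set of maximizers is then empty or unbounded, which rules out consistency. Next, consistency and locally uniform convergence imply that $\vec\theta_0$ maximizes ELL. This function is $C^1$ and is invariant under a common shift of all coordinates. So all $m$ partial derivatives vanish at $\vec\theta_0$, which is (1).

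(b) With the superscript $0$ denoting evaluation at $\vec\theta_0$,

$$\mathrm{ELL}=\sum_{i<j}w_{ij}\rho^0_{ij}\,(p^0_{ij}\ln p_{ij}+p^0_{ji}\ln p_{ji}).$$

Each parenthesis is maximized exactly when $\theta_i-\theta_j$ has its true value, and tends to $-\infty$ as $|\theta_i-\theta_j|\to\infty$. By connectivity, ELL has the unique maximizer $\vec\theta_0$ and tends to $-\infty$ at infinity.

Eventually $\kappa_{ij}\ge E[\kappa_{ij}]/2$ for all pairs, and then $\mathrm{CLL}\le\mathrm{ELL}/2$. Since $\mathrm{CLL}(\vec\theta_0)$ is bounded, maximizers exist and lie in a fixed compact set. Uniform convergence on that set gives consistency. ∎

We call a real array $\mathcal G$, possibly with negative entries, **balanced** if it satisfies (1) with $\mathcal W_{\rm u}$. Balanced arrays form a linear space that contains the constants. Shifting the noise or multiplying it by a positive constant does not change this space.

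## 4 Balanced Arrays for Three Alternatives

The proofs in this section and the next use lemmas that are proved in the appendix.

Let $m=3$. Let $F_i$ and $L_i$ be the probabilities that $a_i$ is first and last. The function $F_3(\vec\theta)$ is the joint CDF of $(\varepsilon_1-\varepsilon_3,\varepsilon_2-\varepsilon_3)$ at $(\theta_3-\theta_1,\theta_3-\theta_2)$, so it determines the type. Put

$$x_{ij}=p_{ij}-p_{ji},\qquad r_{ij}=2p_{ij}p_{ji}/q_{ij},$$

and write $x_{12}=X(\theta_1-\theta_2)$, $x_{23}=Y(\theta_2-\theta_3)$ and $x_{31}=Z(\theta_3-\theta_1)$. The functions $X,Y,Z$ are increasing $C^1$ diffeomorphisms from $\mathbb R$ onto $(-1,1)$. For exchangeable noise they are equal and odd.

For $\alpha+\beta=1$, let $\mathcal G_{\alpha,\beta}$ be the array with $g_{12}=-\alpha$, $g_{13}=0$ and $g_{23}=\beta$. Set

$$\delta=\beta-\alpha,\qquad\gamma=\alpha\beta=(1-\delta^2)/4.$$

We have $\Pr(a_i\succ a_j\succ a_k)=p_{ij}-L_j$ and $\Pr(a_k\succ a_i\succ a_j)=p_{ij}-F_i$. So this array has

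$$\rho_{ij}=\delta-\frac{\beta F_i-\alpha L_j}{p_{ij}}.\tag{2}$$

**Theorem 2.** *Let $m=3$ and let the noise be exchangeable. A non-constant balanced array exists if and only if the noise has Gumbel, flipped Gumbel, or signed exponential type. In these cases $\rho_{ij}=\rho_{ji}$ holds for $g_{kl}=k$, $g_{kl}=l$, and $g_{kl}=k+l$, respectively.*

**Proof:** The last sentence follows from Example 1 and Lemma 5(a), because $(k+l)_{k<l}=4+2\mathcal G_{1/2,1/2}$. It implies the "if" direction.

Conversely, take a non-constant balanced array. By Lemma 2, $g_{12}\ne g_{23}$. After subtracting a constant and multiplying by a nonzero number, the array is some $\mathcal G_{\alpha,\beta}$. By Lemma 1(a), flipping the noise interchanges $\alpha$ and $\beta$.

We first show that $\alpha,\beta\ge0$. At $\vec\theta=(0,0,s)$, equation (1) and exchangeability give $\rho_{31}=\rho_{13}$. The identity $F_1+F_2+L_3=p_{13}+p_{23}$ gives $F_1=p_{13}-L_3/2$. So (2) yields

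$$\frac{\beta F_3-\alpha L_1}{p_{31}}=\beta-\frac{1+\alpha}{2}\cdot\frac{L_3}{p_{13}}.$$

As $s\to\infty$, the left side tends to $\beta-\alpha/2$. Any limit point $\lambda\in[0,1]$ of $L_3/p_{13}$ therefore satisfies $\alpha(1-\lambda)=\lambda$, which forces $\alpha\ge0$. Flipping gives $\beta\ge0$.

If $\delta=0$, the noise has signed exponential type by Lemma 5(b).

If $\delta\neq0$, rescale the noise so that $X'(0)=1$. Lemma 7 gives $\gamma=0$ and $X=\tanh$. Thus $r_{ij}=1$ and $p_{ij}=e^{2\theta_i}/(e^{2\theta_i}+e^{2\theta_j})$. After flipping if necessary, $(\alpha,\beta)=(0,1)$, and (1) becomes

$$\sum_{j\ne i}(p_{ji}F_i-p_{ij}F_j)=0.$$

So $(F_i)$ is the unique stationary distribution of the Markov chain with rate $p_{ji}$ from $i$ to $j$. The vector $(e^{2\theta_i})$ satisfies detailed balance for this chain. Hence $F_i=e^{2\theta_i}/\sum_je^{2\theta_j}$, and the noise has Gumbel type. ∎

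## 5 Consistency of RBCML

Throughout this section $m\ge3$.

**Theorem 3.** *Let the noise be exchangeable.*

*(a) If RBCML$(\mathcal G,\mathcal W)$ is consistent, then $\mathcal G$ is nonzero and balanced, and $\mathcal W$ is connected and symmetric.*

*(b) Let $\mathcal W$ be connected and symmetric. Some non-uniform breaking $\mathcal G$ makes RBCML$(\mathcal G,\mathcal W)$ consistent if and only if the noise has Gumbel, flipped Gumbel, or signed exponential type.*

**Proof:** (a) Apply Theorem 1(a). By exchangeability, (1) remains true when the indices of $\mathcal W$ are permuted. Summing over all permutations shows that $\mathcal G$ is balanced.

By Lemma 3(a), some $g_{k,k+1}$ is nonzero. Apply Lemma 1(b) to these two positions and any two alternatives $a_i,a_j$. It gives $q_{ij}\,g_{k,k+1}(w_{ij}-w_{ji})=0$, so $\mathcal W$ is symmetric.

(b) The "only if" direction follows from (a), Lemma 3(b), and Theorem 2.

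For the "if" direction, take $g_{kl}=k$, $l$, or $k+l$ according to the type. Suppose the pair $\{a_i,a_j\}$ occupies positions $k<l$ in the full ranking, and positions $k_h<l_h$ in the induced ranking of $\{a_i,a_j,a_h\}$. Then

$$k=1+\sum_{h\ne i,j}(k_h-1),\qquad l=2+\sum_{h\ne i,j}(l_h-2).$$

Applying Theorem 2 to each triple gives $\rho_{ij}=\rho_{ji}$. All weights are positive, so Theorem 1(b) applies. ∎

**Theorem 4.** *Let the $\varepsilon_i$ be independent with positive symmetric densities, not necessarily equal. Then RBCML$(\mathcal G,\mathcal W_{\rm u})$ is consistent if and only if $\mathcal G$ is nonzero and uniform.*

**Proof:** The "if" direction is Theorem 1(b). For the converse, center each density at $0$ and suppose that a non-uniform breaking is consistent. By Theorem 1(a) and Lemma 3(b), there is a non-constant balanced array for three alternatives. By Lemma 2, it has $g_{12}\ne g_{23}$.

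Since $-\varepsilon$ and $\varepsilon$ have the same law, Lemma 1(a) shows that interchanging $g_{12}$ and $g_{23}$ preserves balance. The difference of the two arrays is a nonzero multiple of $\mathcal G_{1/2,1/2}$. The functions $X,Y,Z$ are odd, so the noise has signed exponential type by Lemma 5(b). This contradicts Lemma 5(c). ∎

We now prove the main result.

**Theorem 5.** *Let RUM$(\pi)$ be regular. Then RBCML$(\mathcal G,\mathcal W)$ is consistent if and only if $\mathcal W$ is connected and symmetric, $\mathcal G\neq0$, and one of the following holds.*

1. *$\mathcal G$ is uniform.*
2. *$\pi$ is a Gumbel density, of any location and scale, and $g_{kl}$ depends only on $k$.*
3. *$\pi$ is a flipped Gumbel density, of any location and scale, and $g_{kl}$ depends only on $l$.*

**Proof:** In each case $\rho_{ij}=\rho_{ji}>0$. This is immediate in case 1. In cases 2 and 3 it follows from Example 1, since every ranking has positive probability. Theorem 1(b) gives consistency.

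Conversely, suppose the estimator is consistent. By Theorem 3(a), $\mathcal G$ is nonzero and balanced, and $\mathcal W$ is connected and symmetric. Suppose $\mathcal G$ is not uniform. By Theorem 3(b) and Lemma 5(c), the noise has Gumbel or flipped Gumbel type. By Lemma 1(a), it suffices to treat Gumbel type.

That $\pi$ is then Gumbel is due to Yellott (1977), and the argument is short. Let $\varphi$ be the characteristic function of $\pi$. Let $\varphi_0(t)=\Gamma(1-\mathrm i\sigma t)$ be that of the Gumbel law with the matching scale $\sigma$. It has no zeros, so we can set $\psi=\varphi/\varphi_0$.

Equality of the laws of the differences gives $\psi(s)\psi(t)\psi(-s-t)=1$. Taking $t=0$ gives $\psi(s)\psi(-s)=|\psi(s)|^2=1$. It follows that $\psi(s+t)=\psi(s)\psi(t)$. By continuity $\psi(t)=e^{\mathrm i\mu t}$ for a real $\mu$, so $\pi$ is Gumbel.

Finally, the array $g'_{kl}=g_{k,k+1}$ is balanced by Example 1. The balanced array $\mathcal G-\mathcal G'$ vanishes on adjacent positions, so it is zero by Lemma 3(a). ∎

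**Corollary 1.** *For i.i.d. logistic, Laplace, Student (including Cauchy), skew-normal, exponential, or finite Gaussian mixture noise, every consistent breaking is uniform.*

## 6 Summary and Future Work

We characterized consistent RBCML for every regular RUM with i.i.d. noise. We also found all exchangeable models that admit a consistent non-uniform breaking, and settled independent symmetric noise under uniform CML weights. These results concern global maximizers, which may be hard to compute when the objective is not concave.

Two problems remain open. One is independent noise whose shapes are both different and asymmetric. The other is to list all consistent breakings for dependent noise of the three exceptional types when $m\ge4$.

## Appendix: Proofs

A *window* of $\mathcal G$ is its restriction to a set of consecutive positions, renumbered from $1$. We will use the following identity, valid for any numbers $N,N'$:

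$$q_{ij}\Big(\frac{N}{p_{ij}}-\frac{N'}{p_{ji}}\Big)=\frac{(N-N')-x_{ij}(N+N')}{r_{ij}}.\tag{3}$$

**Lemma 1.** *(a) If $(g_{kl})$ is balanced for $\varepsilon$, then $(g_{m+1-l,\,m+1-k})$ is balanced for $-\varepsilon$.*

*(b) Suppose $(\mathcal G,\mathcal W)$ satisfies (1), and let $I$ be a set of at least two alternatives. Then every window of size $|I|$, together with the restriction of $\mathcal W$ to $I$, satisfies (1) for the noise $(\varepsilon_i)_{i\in I}$.*

**Proof:** (a) Negating $\varepsilon$ and $\vec\theta$ reverses the ranking. With the reversed array, this interchanges $\rho_{ij}$ and $\rho_{ji}$ and preserves $q_{ij}$.

(b) Let the window start at position $k+1$, and fix $(\theta_i)_{i\in I}$. Give $k$ of the other alternatives the parameter $\Lambda$, and the rest $-\Lambda$. As $\Lambda\to\infty$, each $\rho_{ij}$ with $i,j\in I$ tends to its value for the window.

The sum $\sum_{i\in I,\,j\notin I}q_{ij}$ is an integrable function of $\Lambda$, so it tends to $0$ along some sequence $\Lambda\to\infty$. All $\rho_{ij}$ are bounded, so we can pass to the limit in (1) along that sequence. ∎

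**Lemma 2.** *Let $m\ge3$. Suppose the noise is exchangeable, or independent with positive symmetric densities. Then an array whose only nonzero entry is $g_{1m}$ is not balanced.*

**Proof:** Suppose it is balanced, with $g_{1m}=1$.

**Case 1: exchangeable noise.** At $\vec\theta=(s,0,\ldots,0)$, equation (1) reads

$$\Pr(a_1\text{ first})/p_{12}=\Pr(a_1\text{ last})/p_{21}.$$

The left side tends to $1$ as $s\to\infty$, and the right side tends to $1$ as $s\to-\infty$. So both sides tend to $1$ in both limits.

For $s>0$, let $H_{ij}=\{\varepsilon_i-\varepsilon_j>s\}$ and $Q=\Pr(H_{ij})>0$. By exchangeability, the two limits imply that $H_{13}\cap H_{23}$ and $H_{13}\cap H_{12}$ both have probability $(1-o(1))Q$ as $s\to\infty$. Hence $\Pr(H_{12}\cap H_{23})\ge(1-o(1))Q$.

But $H_{12}\cap H_{23}$ and $H_{13}\cap H_{32}$ are disjoint, equally likely subsets of $H_{13}$. Each therefore has probability at most $Q/2$, a contradiction.

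**Case 2: independent noise and $m\ge4$.** We follow Lemma 8 of Zhao and Xia (2018). Let $\theta_1=\theta_2=s$ and let the other parameters be $0$. Adding (1) for $i=1,2$ gives

$$\sum_{i\le2<j}q_{ij}(\rho_{ij}-\rho_{ji})=0.$$

Each $\rho_{ij}$ here has a positive limit as $s\to\infty$. So it suffices to show that $\rho_{ji}\to0$.

Let $i'=3-i$, choose $j'>2$ with $j'\ne j$, and fix $c>0$. If $a_j$ is first and $a_i$ is last, then $u_j>u_{i'}$ and $u_i<u_{j'}$. Also $p_{ji}\ge\Pr(\varepsilon_j>s-c)\Pr(\varepsilon_i<-c)$. By independence,

$$\rho_{ji}\le\Pr(\varepsilon_{i'}\le-c)+\Pr(\varepsilon_{j'}\ge c)+\frac{\Pr(\varepsilon_i<c-s)}{\Pr(\varepsilon_i<-c)}.$$

Let $s\to\infty$ and then $c\to\infty$.

**Case 3: independent symmetric noise and $m=3$.** Center the densities, so that $X,Y,Z$ vanish at $0$. Let $\mu_k$ be the probability that $a_k$ is in the middle. The probabilities of $a_1\succ a_3\succ a_2$ and of its reverse have sum $\mu_3$ and difference $-(Y+Z)/2$. By (1) and (3),

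$$\frac{Y+Z+2\mu_3X}{r_{12}}=\frac{Z+X+2\mu_1Y}{r_{23}}.$$

Put $(\sigma_1,\sigma_2,\sigma_3)=(1/Y'(0),1/Z'(0),1/X'(0))$. Take $\vec\theta=(t,0,0)$, divide by $t$, and let $t\to0$. Since $r_{12}\to\sigma_3$ and $r_{23}=\sigma_1$, we get

$$2\sigma_1\sigma_2\sigma_3\,\mu_3(\vec0)=\sigma_3^2(\sigma_1+\sigma_2-\sigma_3).$$

The two cyclic analogues also hold. Adding the three equations and using $\sum_k\mu_k=1$ gives

$$(\sigma_1+\sigma_2-\sigma_3)(\sigma_2+\sigma_3-\sigma_1)(\sigma_3+\sigma_1-\sigma_2)=0.$$

So some $\mu_k(\vec0)$ is zero, which is impossible for positive densities. ∎

**Lemma 3.** *Under the hypotheses of Lemma 2, let $\mathcal G$ be balanced.*

*(a) If $g_{k,k+1}=0$ for all $k$, then $\mathcal G=0$.*

*(b) If $\mathcal G$ is not constant, then it has a non-constant window of size $3$, and this window is balanced for $(\varepsilon_1,\varepsilon_2,\varepsilon_3)$.*

**Proof:** All windows are balanced by Lemma 1(b).

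(a) Otherwise take a nonzero $g_{kl}$ with $l-k$ minimal. The window from $k$ to $l$ contradicts Lemma 2.

(b) Take a smallest non-constant window, and suppose its size is at least $4$. Its two maximal proper subwindows are constant and share an entry. Subtracting their common value leaves an array that contradicts Lemma 2. ∎

In the remaining lemmas $m=3$, and we use the notation of Section 4.

**Lemma 4.** *Let $v_i=\beta F_i+\alpha L_i$. For $\{i,j,k\}=\{1,2,3\}$, let*

$$E_{ij}=v_i-v_j-\delta x_{ij}(1-v_k)+\gamma x_{ij}(x_{ki}+x_{kj}).$$

*Then $\mathcal G_{\alpha,\beta}$ has $q_{ij}(\rho_{ij}-\rho_{ji})=-E_{ij}/r_{ij}$. If it is balanced, there is a function $C(\vec\theta)$ with*

$$E_{12}=Cr_{12},\qquad E_{23}=Cr_{23},\qquad E_{31}=Cr_{31}.\tag{4}$$

*Moreover, $(v_1,v_2,v_3)$ is locally Lipschitz and is the gradient of a function of $\vec\theta$.*

**Proof:** Let $N_{ij}=\beta F_i-\alpha L_j$. Then $N_{ij}-N_{ji}=v_i-v_j$, and

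$$N_{ij}+N_{ji}=\delta-(\beta F_k-\alpha L_k)=\delta(1-v_k)-2\gamma(F_k-L_k).$$

Also $2(F_k-L_k)=x_{ki}+x_{kj}$. The first claim now follows from (2) and (3). Since $E_{ji}=-E_{ij}$, equation (1) gives (4).

Moving from $\vec\theta$ to $\vec\theta'$ with the same noise changes the ranking only if some pair is reversed. This has probability at most $\sum_{i<j}|p_{ij}(\vec\theta)-p_{ij}(\vec\theta')|$, so $v$ is locally Lipschitz.

Finally, ties have probability zero. By dominated convergence, $v$ is the gradient of

$$E\big[\beta(\max_iu_i-\max_i\varepsilon_i)+\alpha(\min_iu_i-\min_i\varepsilon_i)\big].$$

The integrand is bounded for each $\vec\theta$, so no moments are needed. ∎

**Lemma 5.** *(a) Under signed exponential noise, $\mathcal G_{1/2,1/2}$ has $\rho_{ij}=\rho_{ji}$.*

*(b) If $X,Y,Z$ are odd and $\mathcal G_{1/2,1/2}$ is balanced, then the noise has signed exponential type.*

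*(c) Independent noise cannot have signed exponential type.*

**Proof:** For $\alpha=\beta=1/2$ we have $E_{12}+E_{23}+E_{31}=0$. The conditions $E_{ij}=0$ read

$$4(v_1-v_2)=X(Y-Z),\quad4(v_2-v_3)=Y(Z-X),\quad4(v_3-v_1)=Z(X-Y).\tag{5}$$

(a) We may assume $\theta_1\ge\theta_2\ge\theta_3$. Put $\xi=e^{\theta_2-\theta_1}$ and $\eta=e^{\theta_3-\theta_2}$. Then $X=1-\xi$, $Y=1-\eta$ and $Z=\xi\eta-1$. Let superscripts indicate conditioning on the sign $S$. Memorylessness gives

$$L_1^+=\frac{\xi^2\eta}3,\quad L_2^+=\frac\eta2-\frac{\xi^2\eta}6,\quad F_3^-=\frac{\xi\eta^2}3,\quad F_2^-=\frac\xi2-\frac{\xi\eta^2}6.$$

The difference $F_i-L_i$ depends only on pairwise probabilities, which are the same for both signs. Hence $v_i=(L_i^++F_i^-)/2$, that is,

$$4v=(2-\xi+\xi^2\eta,\ \ \xi+\eta,\ \ 2-\eta+\xi\eta^2)-\tfrac13\xi\eta(\xi+\eta)\,(1,1,1).$$

These values satisfy (5).

(b) Adding the equations (4) gives $C=0$. So (5) holds, and $v$ is $C^1$ because $\sum_iv_i=1$. Since $v$ is a gradient,

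$$\partial_3(v_1-v_2)+\partial_1(v_2-v_3)+\partial_2(v_3-v_1)=0.$$

By (5), whenever the arguments of $X,Y,Z$ sum to zero,

$$X(Y'+Z')+Y(Z'+X')+Z(X'+Y')=0.\tag{6}$$

The arguments $(0,t,-t)$ with $t>0$ give

$$\frac{d}{dt}\ln\frac{Z(t)}{Y(t)}=X'(0)\Big(\frac1{Y(t)}-\frac1{Z(t)}\Big).$$

The right side has the sign of $\ln(Z/Y)$, so $\ln^2(Z/Y)$ is nondecreasing. It tends to $0$ as $t\to\infty$, so $Y=Z$. Likewise $X=Y$.

The arguments $(t,t,-2t)$ in (6) now show that $(X(2t)-2X(t))/X(t)^2$ has derivative zero for $t>0$. Its limit at infinity is $-1$, so $1-X(2t)=(1-X(t))^2$. Therefore

$$1-X(t)=\lim_{N\to\infty}\big(1-X(2^{-N}t)\big)^{2^N}=e^{-X'(0)t}\qquad(t>0).$$

So the pairwise probabilities are those of rescaled signed exponential noise. By (a), that noise also satisfies (5). Equation (5) determines $v$, and hence $F_3=v_3+(x_{31}+x_{32})/4$. The two models thus have the same $F_3$.

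(c) Normalize the scale. For $t_1+t_2+t_3=0$, the characteristic functions $\varphi_j$ of the $\varepsilon_j$ would satisfy

$$\prod_j\varphi_j(t_j)=\operatorname{Re}\prod_j(1-\mathrm it_j)^{-1}.$$

Setting one argument to $0$ gives $|\varphi_i(t)\varphi_j(t)|=(1+t^2)^{-1}$ for all $i\ne j$. Hence $|\varphi_j(t)|=|1-\mathrm it|^{-1}$ for each $j$. Taking absolute values in the display then forces $\prod_j(1-\mathrm it_j)$ to be real. At $(1,1,-2)$ it equals $4-2\mathrm i$, a contradiction. ∎

For the last two lemmas, assume that the noise is exchangeable, that $X'(0)=1$, and that $\mathcal G_{\alpha,\beta}$ is balanced with $\alpha,\beta\ge0$ and $\delta\ne0$.

Let $R(s)=(1-X(s)^2)/X'(s)$, so that $r_{ij}=R(\theta_i-\theta_j)$. We use $x=X(s)\in(-1,1)$ as a coordinate and put

$$h=X'(s),\qquad r=R(s)=(1-x^2)/h.$$

These are positive, continuous, even functions of $x$, and both equal $1$ at $x=0$. We also put

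$$b=3-\delta x,\qquad d=1+\delta x+2r,\qquad z=1+\frac{\gamma x^2}2,\qquad J=\frac{4\delta h(z-r)}d.$$

Since $|\delta|\le1$, both $b$ and $d$ are positive.

**Lemma 6.** *There is a dense open subset of $(-1,1)$, symmetric about $0$, on which $h$ and $r$ are locally Lipschitz and, almost everywhere,*

$$bJ'+(3\delta+4r')J-(4\delta+12\gamma x-2\gamma\delta x^2)h'+4\gamma bh-12\gamma-8\delta x=0.\tag{7}$$

*Here primes denote derivatives in $x$.*

**Proof:** Take $\vec\theta=(t,-t,s)$ and write

$$\Delta=v_1-v_2,\quad T=X(2t),\quad M=\frac{X(s+t)+X(s-t)}2,\quad D=\frac{X(s+t)-X(s-t)}2.$$

Then $x_{12}=T$, $x_{31}=M-D$ and $x_{23}=-M-D$. Let $V(x)=(1+\delta x+2\gamma x^2)/(3-\delta x)$. Applying (4) to $E_{12}$, $E_{31}+E_{23}$ and $E_{31}-E_{23}$ gives

$$C\,R(2t)=\Delta-\delta T(1-v_3)+2\gamma TM,\tag{8}$$

$$C\,[R(s-t)+R(s+t)]=-(1+\delta M)\Delta+\delta D(1+v_3)-2\gamma TM,\tag{9}$$

$$C\,[R(s-t)-R(s+t)]=(3-\delta M)(v_3-V(M))+\delta D\Delta+2\gamma D(D+T).\tag{10}$$

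**Step 1: first order in $t$.** At $t=0$, (10) gives $v_3=V(x)$. Equations (8) and (9) form a linear system in $(C,\Delta)$ whose determinant tends to $d>0$ as $t\to0$. Also $T/t\to2$ and $D/t\to h$. Hence $C/t\to K$ and $\Delta/t\to U$ locally uniformly in $s$, where

$$K=U-2\delta(1-V)+4\gamma x,\qquad 2rK=-(1+\delta x)U+\delta h(1+V)-4\gamma x.$$

Using $\delta^2=1-4\gamma$, the solution is

$$K=\frac Jb,\qquad U=\frac{J+4\delta-4(1-\gamma)x}b.\tag{11}$$

**Step 2: regularity.** Suppose $K\neq0$ at $s_0$. Fix a small $t>0$ such that $C\ne0$ at $s=s_0+t$. For $s$ near this point, (4) gives $R(s-t)=R(2t)E_{31}/E_{12}$. The right side is Lipschitz in $s$ by Lemma 4, so $R$ is Lipschitz near $s_0$.

In the interior of $\{K=0\}=\{r=z\}$, the function $R$ is $C^1$. Let $\Omega$ be the complement of the boundary of the closed symmetric set $\{r=z\}$. Then $\Omega$ is open, dense and symmetric, and $r$ and $h$ are locally Lipschitz on it.

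**Step 3: second order in $t$.** Solve (10) for $v_3$. On $\Omega$, the quotient $(v_3(t,s)-v_3(0,s))/t^2$ is locally bounded as $t\to0$. At every point where $h$ is differentiable,

$$\frac{M-x}{t^2}\to\frac{hh'}2,\qquad\frac{R(s-t)-R(s+t)}t\to-2hr'.$$

So almost everywhere on $\Omega$ the quotient tends to

$$\frac h2\Big(V'h'-\frac{4Kr'+2\delta U+4\gamma(h+2)}b\Big).$$

Because $v$ is a gradient, every interval $[s_1,s_2]\subset\Omega$ satisfies

$$\int_{s_1}^{s_2}\big(v_3(t,s)-v_3(0,s)\big)\,ds=\int_0^t\big(\Delta(\tau,s_2)-\Delta(\tau,s_1)\big)\,d\tau.$$

Divide by $t^2$ and let $t\to0$. The right side tends to $(U(s_2)-U(s_1))/2$. Dominated convergence and $dx=h\,ds$ give, almost everywhere on $\Omega$,

$$bU'=bV'h'-4Kr'-2\delta U-4\gamma(h+2).$$

Multiply by $b$, and substitute (11) and $b^2V'=4\delta+12\gamma x-2\gamma\delta x^2$. The result is (7). ∎

**Lemma 7.** *Under the same assumptions, $\gamma=0$ and $X=\tanh$.*

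**Proof:** **Step 1: $r$ is algebraic.** From $hr=1-x^2$ we get

$$hr'=-2x-rh',\qquad(h(z-r))'=zh'+x(\gamma h+2).$$

So (7) takes the form $A(x,r)h'+B(x,r)=0$, where

$$A=\frac{4\delta bz}d-\frac{8\delta r(z-r)(2d-b)}{d^2}-4\delta-12\gamma x+2\gamma\delta x^2,$$

$$B=\frac{4\delta bx(\gamma h+2)}d+\frac{4\delta(z-r)\,[\delta h(3d-b)-4x(2d-b)]}{d^2}+4\gamma bh-12\gamma-8\delta x,$$

and $h$ stands for $(1-x^2)/r$. Since $r$ is even and $h'$ is odd, the equations at $x$ and $-x$ imply

$$\Phi(x,r):=A(x,r)B(-x,r)+A(-x,r)B(x,r)=0.\tag{12}$$

This holds on a dense set of $x$, and hence on all of $(-1,1)$ by continuity. The rational function $\Phi$ is not identically zero, because

$$A(0,r)=\frac{8\delta(1-r)^2(1+4r)}{(1+2r)^2},\qquad B(0,r)=12(1-r)\Big(\frac{2\delta^2}{(1+2r)^2}+\frac\gamma r\Big).$$

We use Puiseux's theorem in the following form. A continuous function on an interval $(x_0,1)$ that satisfies a nonzero polynomial equation in two variables equals, near $1$, a convergent Laurent series in $(1-x)^{1/N}$ for some $N$, with finitely many negative powers.

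By evenness, it follows that as $x\to\pm1$,

$$r\sim c\,(1-x^2)^{-\nu}$$

for some $c>0$ and some rational $\nu$. The series for $r$, $h$ and $J$ can be differentiated termwise, and by continuity (7) holds at every $x$ near $\pm1$. Since $s=\int_0^x r(y)(1-y^2)^{-1}dy$ tends to infinity as $x\to1$, we have $\nu\ge0$.

**Step 2: $\gamma=0$.** Suppose first that $\nu>0$. As $x\to\pm1$ we have $J\sim-2\delta h$ and $r'/r\sim2\nu x/(1-x^2)$. Thus $h,h',J,J'\to0$ and $r'J\to\mp4\delta\nu$. The two limits of (7) are

$$\mp8\delta(2\nu+1)-12\gamma=0.$$

They cannot both hold, because $\delta\ne0$. So $\nu=0$.

Now let $y=\pm\delta$ be the limit of $\delta x$. We have $h,J,r'J\to0$, and

$$h'\to\mp\frac2c,\qquad J'\to-\frac{4y(2-2c+\gamma)}{c(1+2c+y)}.$$

The limit of (7), multiplied by $c(1+2c+y)/4$, is

$$(1+2c+y)\big[y(2-2c-\gamma)+3\gamma(2-c)\big]-y(3-y)(2-2c+\gamma)=0.$$

This holds for both $y=\delta$ and $y=-\delta$. Its odd and even parts in $y$ give

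$$\gamma(2-5c)=4(1-c)^2,\qquad4\delta^2(1-c)+3\gamma(2-c)(1+2c)=0.$$

If $\gamma>0$, the first equation forces $c\le2/5$, and then the left side of the second is positive. Hence $\gamma=0$.

**Step 3: $r\equiv1$.** Flipping does not change $X$, so we may assume $\delta=1$. With $\tau=1-r$, the formulas for $A$ and $B$ reduce to

$$\frac{d^2A}8=\big[\tau^2(5-4\tau)-x^2\big]-3x(1-\tau^2),$$

$$\frac{d^2B}8=3\big[\tau-(2+\tau)x^2\big]+2x\Big(2\tau^2+\frac{\tau-x^2}{1-\tau}\Big).$$

On each right side, the first term is even in $x$ and the second is odd. Equation (12) says that the product of the even terms equals the product of the odd terms. Expanding gives

$$\tau\,\big[\tau^2(5-4\tau)+x^2(1-\tau)(1-3\tau)-x^4\big]=0.$$

The bracket is positive near every point $(x,\tau)=(x_0,0)$ with $0<|x_0|<1$. It is also positive in a punctured neighborhood of $(0,0)$. So the set $\{x:\tau(x)=0\}$ is open in $(-1,1)$. This set is also closed and contains $0$, so $\tau\equiv0$.

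Therefore $X'=1-X^2$ with $X(0)=0$, and $X=\tanh$. ∎
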